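\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\R}{{\mathbb R}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Repeated optimal steering of a non-Markovian output:\\
a hierarchy of zero dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear stochastic system is steered with minimum energy so that its output has a given Gaussian law at time $T$, the law of the remaining state variables is left to the optimization. We ask what becomes of this law when the specification is met again at $2T,3T,\dots$, each time with least energy. The system is controllable and time-invariant, and control and noise share a channel. We prove convergence from every initial law of finite variance under either a circle criterion or detailed balance. In general, a centered Gaussian steady state carries a sequence of transfer functions, one for each Hermite degree $d$, built from the $d$-th powers of two autocovariances. Degrees one and two govern the mean and the covariance, but a zero outside the unit circle in any degree makes the steady state nonlinearly unstable in the Wasserstein metric. Only finitely many degrees can be unstable, and every finite set of degrees occurs for some stable single-input single-output system. In particular, a steady state can attract all nearby Gaussian laws and still be unstable under non-Gaussian perturbations.
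\end{abstract}

\section{Introduction}
Consider the time-invariant linear stochastic system
\begin{subequations}\label{system}
\begin{align}
dx(t)&=Ax(t)\,dt+Bu(t)\,dt+B\,dw(t),\\
y(t)&=Cx(t).
\end{align}
\end{subequations}
The state lies in $\R^n$, $w$ is a standard Wiener process in $\R^m$, the pair $(A,B)$ is controllable, and $C\in\R^{p\times n}$ has rank $p$. The control $u$ has access to the state. A centered nondegenerate Gaussian law $\nu$ is specified for the output, and we choose the output basis so that $\nu=\cN(0,I)$.

Steering the whole state between two laws with minimum energy is a form of Schr\"odinger's bridge problem \cite{Fol,DP,Leo}. For Gaussian laws it was solved in closed form in \cite{CGP}. Alpago, Chen, Georgiou and Pavon \cite{ACGP} prescribed at the final time $T$ only the law of the non-Markovian output $y$, and computed the state covariance that the optimal control then selects. One of their motivations is thickness control in film extrusion. In such an application the specification has to hold at every inspection time $T,2T,\dots$, and the law left behind by one period is the initial law of the next. If the whole state is specified, all periods after the first are identical. If only the output is specified, we obtain a nonlinear dynamical system on probability laws. Our question is whether it settles.

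The classical counterpart is the theory of zero dynamics: holding an output fixed may destabilize the rest of the state, as in minimum variance control \cite{Ast} and in sampled systems \cite{AHS}. For distributions, stability is known for some receding-horizon schemes whose terminal conditions involve the whole state \cite{OT,IK}. Bridges with both marginals given are iterated in \cite{AHMP} to approximate gradient flows, and \cite{CLP} studies a Langevin diffusion corrected continuously so as to keep prescribed marginals. For McKean--Vlasov diffusions with a smooth interaction kernel and nondegenerate noise, Cormier \cite{Cor} relates local stability to the zeros of a Fredholm determinant; see also \cite{Zha}. These works do not cover the iteration of the map of \cite{ACGP}, which to our knowledge has not been studied.

We first give two conditions, a circle criterion and detailed balance, each of which forces all initial laws of finite variance to converge to one Gaussian steady state. Our main result concerns what can happen without them. Since the model and the target are Gaussian, one might expect the mean and the covariance to decide stability. They do not. Take a scalar output and a centered Gaussian steady state, and let $r$ and $\tilde r$ be the autocovariances of the sampled output and of its one-step prediction from the state. We show that the steady state is unstable as soon as one of the functions
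\[
Z_d(z)=\sum_{j\ge0}\big(r(j)^d-\tilde r(j)^d\big)z^{-j},\qquad d=1,2,3,\dots,
\]
vanishes outside the unit circle. Gaussian perturbations detect only $d=1,2$, whereas the set of offending degrees can be any finite set. We do not prove a full converse: whether the absence of zeros in $|z|\ge1$ for all $d$ gives stability under all small perturbations is left open.

Section~\ref{background} collects the facts needed about a single period, and Section~\ref{formulation} states the problem. Section~\ref{convergence} contains the convergence theorems. Section~\ref{zeros} derives the functions $Z_d$, for any number of outputs, and proves the instability theorem. Section~\ref{prescribed} constructs systems with prescribed unstable degrees. Section~\ref{examples} treats the oscillator of \cite{ACGP} and a divergent example.

\section{Background}\label{background}
Let $\cP_2$ be the set of laws on $\R^n$ with finite second moment. It is complete for the quadratic Wasserstein distance $\cW$. We write $\D$ for relative entropy and $\spr$ for spectral radius. Over one period the uncontrolled state has transition kernel $P_0(x,\cdot)=\cN(\Phi x,W)$, where
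\[
\Phi=e^{AT},\qquad W=\int_0^Te^{At}BB'e^{A't}dt>0 .
\]
\begin{problem}\label{dynamic}
Given $\mu\in\cP_2$, minimize $\E\int_0^T|u(t)|^2dt$ over adapted controls, weak solutions of \eqref{system} being allowed, subject to $x(0)\sim\mu$ and $y(T)\sim\nu$.
\end{problem}
By the classical entropy reduction \cite{Fol,Leo,CGP}, the optimal process conditioned on its end-points agrees with the uncontrolled one, and its end-point law $\pi(\mu)$ solves the following problem. All our arguments concern this static form.
\begin{problem}\label{static}
Minimize $\D(\pi\|\mu\otimes P_0)$ over the laws $\pi$ of pairs $(x,x_+)$ with $x\sim\mu$ and $Cx_+\sim\nu$.
\end{problem}
Set
\begin{equation}\label{FGH}
R=CWC',\qquad G=WC'R^{-1},\qquad F=(I-GC)\Phi,\qquad H=R^{-1}C\Phi .
\end{equation}
With $y=Cx_+$ and $v=(I-GC)(x_+-\Phi x)$ we have
\begin{equation}\label{step}
x_+=Fx+Gy+v .
\end{equation}
Under $P_0(x,\cdot)$ the vectors $y\sim\cN(C\Phi x,R)$ and $v\sim\cN(0,W-GRG')$ are independent. The constraints do not involve $v$. By the chain rule for entropy, the optimal $v$ therefore keeps its law and is independent of $(x,y)$.

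What remains is an entropic transport problem from $\mu$ to $\nu$ with a nonnegative integrable quadratic cost. It has a unique solution, which is the only coupling of the form $\mu(dx)\kappa(x,dy)$ with
\begin{equation}\label{kernel}
\kappa(x,dy)=\exp\{y'Hx-\psi(y)-\varphi(x)\}\,\nu(dy)
\end{equation}
for some measurable $\varphi,\psi$ \cite[Theorem 4.2]{Nutz}. The constraint on $y$ reads $\psi(y)=\log\int e^{y'Hx-\varphi(x)}\mu(dx)$. The right side is convex and finite almost everywhere, hence finite and smooth everywhere, with gradient $\E[Hx\mid y]$. The Gaussian Poincar\'e inequality gives $\psi\in L^2(\nu)$ and
\begin{equation}\label{poincare}
\Var_\nu\psi\le\E|Hx|^2 .
\end{equation}
Since $\psi$ is convex, each $\kappa(x,\cdot)$ is more log-concave than $\nu$, a fact exploited in \cite{CP}. It therefore satisfies Talagrand's inequality \cite{OV}:
\begin{equation}\label{talagrand}
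\cW^2(\tau,\kappa(x,\cdot))\le2\,\D(\tau\|\kappa(x,\cdot))\quad\text{for every law $\tau$ on $\R^p$}.
\end{equation}

If $\mu=\cN(a,\Sigma)$, then $\kappa(x,\cdot)=\cN(KH(x-a),K)$, where
\begin{equation}\label{gain}
K=2\big(I+(I+4H\Sigma H')^{1/2}\big)^{-1}.
\end{equation}
Indeed, this kernel has the form \eqref{kernel}, and $K+KH\Sigma H'K=I$. Thus $x_+$ is Gaussian with
\begin{equation}\label{gaussmap}
a_+=Fa,\qquad \Sigma_+=(F+GKH)\Sigma(F+GKH)'+W+G(K-R)G' .
\end{equation}
For $a=0$ this is the solution of \cite{ACGP} in different notation.

\section{Problem formulation}\label{formulation}
Let $\cF\mu\in\cP_2$ be the law of $x_+$ under $\pi(\mu)$. When Problem~\ref{dynamic} is solved afresh on each interval $[kT,(k+1)T]$, the laws $\mu_k$ of $x_k=x(kT)$ form an \emph{orbit},
\[
\mu_{k+1}=\cF\mu_k ,
\]
and $y_k=Cx_k$ has law $\nu$ for all $k\ge1$. A fixed point $\gamma$ of $\cF$ is a \emph{steady state}. It is \emph{stable} if orbits that start sufficiently close to $\gamma$ in the metric $\cW$ stay arbitrarily close to it, and \emph{unstable} otherwise.

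\begin{problem}\label{main}
Find conditions under which the orbits of $\cF$ converge, and decide whether the stability of a Gaussian steady state can be read from the recursion \eqref{gaussmap}.
\end{problem}

Boundedness of the orbits is governed by $F$, which plays the role of the usual zero dynamics.

\begin{proposition}\label{bounded}
If $\spr F<1$, every orbit is relatively compact in $\cP_2$ and there is a centered Gaussian steady state. If $\spr F>1$, then $\E|x_k|^2$ grows exponentially for $\mu_0=\cN(0,tI)$ with $t$ large.
\end{proposition}
\begin{proof}
By \eqref{step}, $x_{k+1}=Fx_k+\xi_k$, where $\xi_k$ has a centered Gaussian law that depends neither on $k$ nor on $\mu_0$.

Let $\spr F<1$. Then $x_k-F^kx_0$ is bounded in $L^4$ by Minkowski's inequality. So $|x_k|^2$ is uniformly integrable, which gives relative compactness. In a Euclidean norm with $\|F\|<1$, the covariances with $\|x\|_{L^2}\le\|\xi_0\|_{L^2}/(1-\|F\|)$ form a compact convex set. The continuous map \eqref{gaussmap} sends it into itself, and Brouwer's theorem applies.

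If instead $c^*F=\lambda c^*$ with $c\ne0$ and $|\lambda|>1$, then $\|c^*x_{k+1}\|_{L^2}\ge|\lambda|\|c^*x_k\|_{L^2}-\|c^*\xi_0\|_{L^2}$. This forces exponential growth once $\|c^*x_0\|_{L^2}>\|c^*\xi_0\|_{L^2}/(|\lambda|-1)$.
\end{proof}

\section{Convergence to a steady state}\label{convergence}
Equations \eqref{step}--\eqref{kernel} describe the linear system $(F,G,H)$ in feedback with a random nonlinearity that depends on the current law. We begin by showing that this nonlinearity obeys a sector inequality. The symmetrization of entropy in the proof is taken from Divol, Niles-Weed and Pooladian \cite[Section 3.1]{DNP}. Part (b) will be used in Section~\ref{zeros}.

\begin{proposition}\label{sector}
Let $\mu\in\cP_2$ have optimal kernel $\kappa$, with potential $\psi$.

(a) Let $\tilde\mu\in\cP_2$ have optimal kernel $\tilde\kappa$, and let $(x,\tilde x)$ be any coupling of $\mu$ and $\tilde\mu$. There are $y,\tilde y$ with conditional laws $\kappa(x,\cdot)$, $\tilde\kappa(\tilde x,\cdot)$ given $(x,\tilde x)$ such that
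\begin{equation}\label{sectorineq}
\E|y-\tilde y|^2\le\E\,(y-\tilde y)'H(x-\tilde x).
\end{equation}
Consequently $\pi(\mu)$ is continuous in $\mu$, and $\cF$ is Lipschitz with constant $\Lambda=\|F\|+\|G\|\|H\|$.

(b) Let $\tilde\kappa$ be any Markov kernel of the form \eqref{kernel} with potential $\tilde\psi\in L^2(\nu)$, such that $\tilde\nu=\int\tilde\kappa(x,\cdot)\mu(dx)$ has a density in $L^2(\nu)$. For $x\sim\mu$ there are $y,\tilde y$ with conditional laws $\kappa(x,\cdot)$, $\tilde\kappa(x,\cdot)$ such that
\[
\E|y-\tilde y|^2\le2\big(\Var_\nu(\psi-\tilde\psi)\big)^{1/2}\,\|d\tilde\nu/d\nu-1\|_{L^2(\nu)} .
\]
\end{proposition}
\begin{proof}
Put $\tilde\nu=\nu$ in (a) and $\tilde x=x$ in (b). Given $(x,\tilde x)$, draw $(y,\tilde y)$ from a $\cW$-optimal coupling of $\kappa=\kappa(x,\cdot)$ and $\tilde\kappa=\tilde\kappa(\tilde x,\cdot)$, chosen measurably \cite[Corollary 5.22]{Vil}. Up to a term independent of $y$, we have $\log(d\kappa/d\tilde\kappa)(y)=y'H(x-\tilde x)-(\psi-\tilde\psi)(y)$. Integrating against $\kappa-\tilde\kappa$ and averaging gives
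\[
\E\big[\D(\kappa\|\tilde\kappa)+\D(\tilde\kappa\|\kappa)\big]
=\E\,(y-\tilde y)'H(x-\tilde x)+\int(\psi-\tilde\psi)\,d(\tilde\nu-\nu).
\]
All terms are integrable by \eqref{poincare} and the Cauchy--Schwarz inequality.

In (a) the last integral vanishes, and \eqref{talagrand} applies to both kernels. This proves \eqref{sectorineq}. It follows that $\|y-\tilde y\|_{L^2}\le\|H\|\|x-\tilde x\|_{L^2}$, and the remaining claims follow from \eqref{step} with a common $v$. In (b) the first term on the right vanishes. Apply \eqref{talagrand} to $\kappa$ and Cauchy--Schwarz to the integral.
\end{proof}

The classical proof of the circle criterion can now be carried out on couplings. Let $\cG(z)=H(zI-F)^{-1}G$ and suppose that
\begin{equation}\label{circle}
\spr F<1,\qquad \cG(z)+\cG(z)^*<2I\quad\text{for }|z|=1 .
\end{equation}
By the strict discrete-time Kalman--Yakubovich--Popov lemma \cite{Ran}, there is a symmetric $Q$ for which
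\[
(F\xi+G\omega)'Q(F\xi+G\omega)-\xi'Q\xi+\omega'H\xi-|\omega|^2
\]
is negative definite in $(\xi,\omega)$. Taking $\omega=0$ gives $F'QF<Q$, so $Q>0$. The form is then at most $-\varepsilon\,\xi'Q\xi$ for some $\varepsilon\in(0,1)$. Substitute $\xi=x-\tilde x$ and $\omega=y-\tilde y$, and use \eqref{sectorineq} and a common $v$. We obtain
\[
\E\,(x_+-\tilde x_+)'Q(x_+-\tilde x_+)\le(1-\varepsilon)\,\E\,(x-\tilde x)'Q(x-\tilde x).
\]
So $\cF$ is a strict contraction for the Wasserstein distance of the norm defined by $Q$. Its fixed point lies in the closed invariant set of centered Gaussian laws. Finally, tightening the target to $\cN(0,\sigma^2I)$ amounts to replacing $C$ by $C/\sigma$, which leaves $F$ unchanged and multiplies $\cG$ by $\sigma^2$. We have proved our first result.

\begin{thm}\label{thmcircle}
Under \eqref{circle} there is a unique steady state in $\cP_2$. It is a centered Gaussian law, it is stable, and every orbit converges to it exponentially in $\cW$. If $\spr F<1$, the same conclusion holds for the target $\cN(0,\sigma^2I)$ whenever $\sigma>0$ is small enough.
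\end{thm}

Under detailed balance the target need not be tight. Suppose that $A$ is Hurwitz and that $A\Sigma_\infty$ is symmetric, where $\Sigma_\infty$ is the stationary covariance of the uncontrolled state. Choose the state basis so that $\Sigma_\infty=I$. Then $\Phi$ is symmetric, $\|\Phi\|<1$, and $W=I-\Phi^2$ commutes with $\Phi$. The matrix
\[
W^{-1/2}FW^{1/2}=(I-W^{1/2}C'R^{-1}CW^{1/2})\,\Phi
\]
is an orthogonal projection times $\Phi$. Hence $\spr F<1$ and orbits are relatively compact.

We argue as for alternating entropy minimization \cite{CT}. Let $\pi_\infty$ be the law of $(x(0),x(T))$ for the stationary uncontrolled process. It is invariant under the exchange $\pi\mapsto\pi^\flat$ of the two components. Write $\pi_k=\pi(\mu_k)$. By convexity,
\[
\D(\mu_{k+1}\|\cN(0,I))\le\D(\pi_k\|\mu_k\otimes P_0)+\E\log\frac{dP_0(x_k,\cdot)}{d\cN(0,I)}(x_{k+1})<\infty ,
\]
the logarithm being a quadratic polynomial. By the chain rule, for $k\ge1$ the law $\pi_k$ therefore also minimizes $\D(\cdot\|\pi_\infty)$ over the convex feasible set of Problem~\ref{static} for $\mu_k$, and the minimum is finite.

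For $k\ge1$ the output law of $\mu_k$ is $\nu$, so $\pi_k^\flat$ is feasible in the \emph{next} period. Csisz\'ar's inequality for entropy projections on convex sets \cite[Theorem 2.2]{Csi} gives
\[
\D(\pi_k\|\pi_\infty)=\D(\pi_k^\flat\|\pi_\infty)\ge\D(\pi_k^\flat\|\pi_{k+1})+\D(\pi_{k+1}\|\pi_\infty).
\]
Thus $\D(\pi_k^\flat\|\pi_{k+1})\to0$. By Pinsker's inequality and Proposition~\ref{sector}(a), every limit point $\mu$ of the orbit satisfies $\pi(\mu)^\flat=\pi(\cF\mu)$.

In particular $\mu=\cF^2\mu$, so both $\mu$ and $\cF\mu$ have positive densities. By \eqref{kernel}, the density of $\pi(\mu)$ relative to $\pi_\infty$ has two factorizations with positive factors,
\[
f(x)\,g(Cx_+)=\tilde g(Cx)\,\tilde f(x_+)\quad\text{a.e.}
\]
Hence $f$ is a constant multiple of $\tilde g\circ C$, and the density is a function of $Cx$ times a function of $Cx_+$. The law of $(Cx,Cx_+)$ is thus a coupling of $\nu$ with itself whose density relative to the nondegenerate Gaussian law of the uncontrolled $(y(0),y(T))$ is a product. As in Section~\ref{background}, such a coupling is unique and centered Gaussian. Given $(Cx,Cx_+)$, the laws $\pi(\mu)$ and $\pi_\infty$ agree. This determines $\mu$, independently of the orbit, and proves the following.

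\begin{thm}\label{thmrev}
Let $A$ be Hurwitz and $A\Sigma_\infty$ symmetric. Then all orbits in $\cP_2$ converge in $\cW$ to the same centered Gaussian steady state. In that state, the law of $(y_k,y_{k+1})$ is the end-point law of the Schr\"odinger bridge from $\nu$ to $\nu$ whose prior is the stationary uncontrolled output process itself.
\end{thm}

\section{Zero dynamics of higher degree}\label{zeros}
We return to a general system and fix a centered Gaussian steady state $\gamma=\cN(0,\Sigma)$, with $K$ given by \eqref{gain}. Started from $\gamma$, the sampled state is a stationary Gauss--Markov chain with transition matrix and noise covariance
\[
\Phi_\gamma=F+GKH,\qquad W_\gamma=(W-GRG')+GKG' .
\]
The two summands of $W_\gamma$ are nonnegative and have no common null vector, so $\Sigma\ge W_\gamma>0$. Choose the state basis so that $\Sigma=I$. Then $CC'=I$ and $q:=\|\Phi_\gamma\|<1$. The output $y_k$ and its prediction $\E[y_{k+1}\mid x_k]$ have autocovariances
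\[
r(j)=C\Phi_\gamma^jC',\qquad \tilde r(j)=C\Phi_\gamma^{j+1}\Phi_\gamma'C',\qquad j\ge0 .
\]
For $d\ge1$ and $|z|\ge1$ define, on the symmetric $d$-tensors over $\mathbb C^p$,
\begin{equation}\label{Zd}
Z_d(z)=\sum_{j\ge0}\big(r(j)^{\otimes d}-\tilde r(j)^{\otimes d}\big)z^{-j}.
\end{equation}
We call the degree $d$ \emph{stable} if $\det Z_d$ has no zero in $|z|\ge1$, and \emph{unstable} if it has a zero in $|z|>1$.

To see where \eqref{Zd} comes from, let $P$ be the transition operator of the chain on $L^2(\gamma)$, and define $J:L^2(\nu)\to L^2(\gamma)$ by $Jg=g\circ C$. The operators $P,P^*,J,J^*$ are conditional expectations or embeddings, so they contract all Lebesgue norms. Let $\pi_\gamma=\pi(\gamma)$. The measure $f(x)g(Cx_+)\,\pi_\gamma(dx,dx_+)$ has marginal densities
\begin{equation}\label{marginals}
h=f\cdot PJg,\qquad h^+=Jg\cdot P^*f
\end{equation}
relative to $\gamma$, and it meets the output specification if and only if $J^*h^+=1$. By \eqref{kernel}, $\pi(h\gamma)$ is a measure of this form.

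Let $\cH_d\subset L^2(\gamma)$ be the space of Hermite polynomials of degree $d$, identified with the symmetric $d$-tensors, and similarly for $L^2(\nu)$. By Mehler's formula \cite[Chapter 4]{Jan}, the operators $P,P^*,J,J^*$ preserve the degree and act as the $d$-th tensor powers of $\Phi_\gamma',\Phi_\gamma,C',C$. On polynomials of mean zero we may therefore define
\[
\Delta=I-P^*P,\qquad \Pi=I-\Delta J(J^*\Delta J)^{-1}J^*,\qquad L=\Pi P^* .
\]
The inverse exists because $J$ is an isometry and $(1-q^{2d})I\le\Delta\le I$ on $\cH_d$. Note that $J^*\Pi=0$. Let $L_d$ be the restriction of $L$ to $\cH_d$.

\begin{proposition}\label{spectrum}
The eigenvalues of $L_d$ in $|z|\ge1$ are the zeros of $\det Z_d$ in that region. Moreover $L_1=F$, and every degree with $q^{2d}<1/2$ is stable.
\end{proposition}
\begin{proof}
In degree $d$ we have $J^*(P^*)^j\Delta J=r(j)^{\otimes d}-\tilde r(j)^{\otimes d}$. Hence
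\[
Z_d(z)=J^*\Delta J+J^*P^*(zI-P^*)^{-1}\Delta J .
\]
The identity $\det(I+XY)=\det(I+YX)$ now gives
\[
\det(zI-L_d)=\det(zI-P^*|_{\cH_d})\,\frac{\det Z_d(z)}{\det Z_d(\infty)} .
\]
The first factor does not vanish for $|z|\ge1$.

For $d=1$ we have $\Delta=W_\gamma$, $W_\gamma C'=GK$ and $CG=I$. So $\Pi=I-GC$ and $L_1=F$. For any $d$, the operator $\Delta^{-1/2}\Pi\Delta^{1/2}$ is an orthogonal projection, whence $\|L_d\|\le q^d(1-q^{2d})^{-1/2}$.
\end{proof}

For Gaussian laws near $\gamma$, the factors $f,g$ in \eqref{marginals} are exponentials of quadratic polynomials, with coefficients that are smooth in the mean and covariance and vanish at $\gamma$. Let $\alpha,\beta,\phi,\phi^+$ be the first variations of $f,g,h,h^+$. Then
\[
\phi=\alpha+PJ\beta,\qquad \phi^+=J\beta+P^*\alpha=P^*\phi+(I-P^*P)J\beta,\qquad J^*\phi^+=0 ,
\]
and eliminating $\beta$ gives $\phi^+=L\phi$. The variations $\phi$ of Gaussian densities are exactly $\cH_1\oplus\cH_2$. So the Jacobian of \eqref{gaussmap} at $\gamma$ is similar to $L_1\oplus L_2$.

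In higher degrees we have no closed finite-dimensional recursion, and a linearization alone does not prove instability. We use Grenier's method \cite{Gre}: construct an approximate orbit of such high order that the global Lipschitz bound of Proposition~\ref{sector} controls the error.

Suppose that some degree is unstable. By Proposition~\ref{spectrum}, the functions $\det Z_j$, $j\ge1$, have altogether finitely many zeros in $|z|\ge1$. Let $\lambda$ be one of largest modulus, and $d$ a degree in which it occurs. Then $|\lambda|>1$ and $\spr L_j\le|\lambda|$ for all $j$. Choose a complex eigenvector $e\in\cH_d$ with $Le=\lambda e$, real if $\lambda$ is real. Fix an integer $N\ge4$ with $|\lambda|^{N/2}\ge2\Lambda$. Below, $s$ is a small complex parameter.

\medskip\noindent\emph{Step 1: a formal orbit.}
We seek
\[
\alpha_s=\sum_{1\le a+b<N}\alpha_{ab}\,s^a\bar s^b,\qquad
\beta_s=\sum_{1\le a+b<N}\beta_{ab}\,s^a\bar s^b ,
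\]
whose coefficients are polynomials in $x$ and in $y$ respectively. Let $h_s,h_s^+$ be given by \eqref{marginals} with $f=1+\alpha_s$ and $g=1+\beta_s$. Their coefficients of $s^a\bar s^b$ are
\[
\phi_{ab}=\alpha_{ab}+PJ\beta_{ab}+U_{ab},\qquad
\phi^+_{ab}=J\beta_{ab}+P^*\alpha_{ab}+V_{ab},
\]
where $U_{ab}$ and $V_{ab}$ are the coefficients of $\alpha_s\cdot PJ\beta_s$ and $J\beta_s\cdot P^*\alpha_s$. These involve only terms of lower total order, and they have equal means. Thus $E_{ab}=V_{ab}-P^*U_{ab}$ has mean zero, and
\[
\phi^+_{ab}=P^*\phi_{ab}+(I-P^*P)J\beta_{ab}+E_{ab}.
\]
Proceed by induction on $a+b$. Put $\phi_{10}=e$, $\phi_{01}=\bar e$, and
\[
\phi_{ab}=(\lambda^a\bar\lambda^bI-L)^{-1}\Pi E_{ab}\qquad\text{for }a+b\ge2 .
\]
This is a polynomial of mean zero, well defined because $|\lambda|^{a+b}>\spr L_j$ for all $j$. In every order set
\[
\beta_{ab}=-(J^*\Delta J)^{-1}J^*(P^*\phi_{ab}+E_{ab}),\qquad
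\alpha_{ab}=\phi_{ab}-PJ\beta_{ab}-U_{ab}.
\]
Then $\phi^+_{ab}=\Pi(P^*\phi_{ab}+E_{ab})=\lambda^a\bar\lambda^b\phi_{ab}$ and $J^*\phi_{ab}^+=0$. Exchanging $a$ and $b$ conjugates all coefficients, so $\alpha_s$ and $\beta_s$ are real. In $L^2$ we have obtained
\begin{equation}\label{formal}
h_s^+=h_{\lambda s}+O(|s|^N),\qquad J^*h_s^+=1+O(|s|^N),\qquad h_s=1+2\re(se)+O(|s|^2).
\end{equation}

\noindent\emph{Step 2: an approximate orbit of probability laws.}
Let $\chi(t)$ be the point of $[-\frac12,\frac12]$ nearest to $t$, and put $f_s=1+\chi(\alpha_s)$, $g_s=1+\chi(\beta_s)$. We have $|\chi(t)-t|\le|2t|^N$, and polynomials have Gaussian moments of every order. So the truncation changes each factor by $O(|s|^N)$ in $L^4$, and it changes the products \eqref{marginals} by $O(|s|^N)$ in $L^2$.

By \eqref{formal}, the measure $f_s(x)g_s(Cx_+)\pi_\gamma$ has mass $1+O(|s|^N)$. Normalize it and call its marginals $m_s$ and $m_s^+$. Their densities relative to $\gamma$ are at most $9$ and still satisfy \eqref{formal}. The inequality $\cW^2(m,\tilde m)\le2\int|x|^2d|m-\tilde m|$ \cite[Theorem 6.15]{Vil} and Cauchy--Schwarz give
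\[
\cW^2(m_s^+,m_{\lambda s})=O(|s|^N).
\]
Under the normalized measure, \eqref{step} holds with the usual independent $v$ and with a kernel \eqref{kernel} of potential $\psi_\gamma-\log g_s$, where $\psi_\gamma$ is the potential for $\gamma$. These potentials are bounded in $L^2(\nu)$ uniformly in $s$. By \eqref{poincare}, the optimal potentials for $m_s$ have uniformly bounded variance. The output density differs from $1$ by $O(|s|^N)$ in $L^2(\nu)$. Proposition~\ref{sector}(b) therefore yields $\cW^2(\cF m_s,m_s^+)=O(|s|^N)$. Altogether, for small $s$,
\begin{equation}\label{pseudo}
\cW(\cF m_s,m_{\lambda s})\le c_0|s|^{N/2}.
\end{equation}

\noindent\emph{Step 3: a true orbit.}
Take $s_0>0$ small and put $s_k=s_0\lambda^k$ for $k\le0$. By \eqref{pseudo} and the choice of $N$,
\[
\cW\big(\cF^{j+1}m_{s_{k-j-1}},\cF^jm_{s_{k-j}}\big)\le\Lambda^jc_0|s_{k-j-1}|^{N/2}\le2^{-j}c_0|s_k|^{N/2}.
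\]
So $\mu_k=\lim_{j\to\infty}\cF^jm_{s_{k-j}}$ exists in $\cP_2$, and
\begin{equation}\label{shadow}
\cW(\mu_k,m_{s_k})=O(|s_k|^2).
\end{equation}
Continuity of $\cF$ gives $\cF\mu_k=\mu_{k+1}$ for $k<0$, and we continue the orbit forward from $\mu_0$. Here and in the next step, the constants do not depend on $s_0$ or $k$.

\medskip\noindent\emph{Step 4: distances.}
By Talagrand's inequality for $\gamma$,
\[
\cW^2(m_s,\gamma)\le2\D(m_s\|\gamma)\le2\|dm_s/d\gamma-1\|^2_{L^2(\gamma)}=O(|s|^2).
\]
Hence $\cW(\mu_k,\gamma)=O(|s_k|)$.

For a lower bound, note that $\|\re(s_ke)\|_{L^2}\ge c_1|s_k|$ with $c_1>0$. This is clear for real $\lambda$, and otherwise it holds because $\re e$ and $\im e$ are linearly independent. Since $C_c^\infty$ is dense in $L^2(\gamma)$, its orthogonal projection onto the polynomials of degree at most $d$ is surjective. Fix a linear right inverse of this projection, and let $\theta_k\in C_c^\infty$ be the image of the unit vector in the direction $\re(s_ke)$. The $\theta_k$ stay in a bounded subset of a finite-dimensional space, so they are uniformly Lipschitz. By \eqref{formal} and \eqref{shadow},
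\[
\int\theta_k\,d\mu_k\ge2c_1|s_k|-O(|s_k|^2),\qquad \int\theta_k\,d\gamma=0 .
\]
For small $s_0$, it follows that $\cW(\mu_k,\gamma)$ is at least a positive multiple of $|s_k|$.

Suppose now that $d\ge3$. Then $\theta_k$ is orthogonal to all polynomials of degree at most two. For $\tilde\gamma=\cN(a,S)$ near $\gamma$, Taylor expansion in $(a,S)$ gives
\[
\int\theta_k\,d\tilde\gamma=O(|a|^2+\|S-I\|^2)=O(\cW^2(\tilde\gamma,\gamma)).
\]
A Gaussian law within distance $|s_k|$ of $\mu_k$ is within $O(|s_k|)$ of $\gamma$, so it integrates $\theta_k$ to $O(|s_k|^2)$. Thus a lower bound of the same order holds for the distance from $\mu_k$ to every Gaussian law.

We collect what this section has established.

\begin{thm}\label{thmzeros}
Let $\gamma$ be a centered Gaussian steady state, with $Z_d$ given by \eqref{Zd}.
\begin{enumerate}
\item[(i)] All but finitely many degrees are stable. Degree one is stable if and only if $\spr F<1$.
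\item[(ii)] If degrees one and two are stable, then $\gamma$ is locally exponentially stable among Gaussian laws.
\item[(iii)] If any degree is unstable, then $\gamma$ is unstable. More precisely, let $\lambda$ be a zero of largest modulus over all degrees. There are an orbit $(\mu_k)_{k\in\mathbb Z}$ and a constant $c>0$ with
\[
c\,|\lambda|^k\le\cW(\mu_k,\gamma)\le c^{-1}|\lambda|^k\qquad\text{for all }k\le0 .
\]
If $\lambda$ occurs in a degree $d\ge3$, the orbit can be chosen so that also $\cW(\mu_k,\tilde\gamma)\ge c|\lambda|^k$ for every Gaussian law $\tilde\gamma$ and all $k\le0$.
\end{enumerate}
\end{thm}

\section{Systems with prescribed unstable degrees}\label{prescribed}
The higher degrees would add nothing if their stability followed from that of the first two. We now show that finiteness is the only restriction on the set of unstable degrees.

Take $m=p=1$ and $A$ Hurwitz, and rescale time so that $T=1$. Scale $C$ so that the uncontrolled stationary law $\gamma$ has output law $\nu$. Then $\gamma$ is a steady state, maintained by the control $u=0$, and $\Phi_\gamma=\Phi$. In terms of the impulse response $\eta(t)=Ce^{At}B$,
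\begin{equation}\label{impulse}
r(j)=\int_0^\infty\eta(t+j)\eta(t)\,dt,\qquad
r(j)-\tilde r(j)=\int_0^1\eta(t+j)\eta(t)\,dt .
\end{equation}
Scaling $\eta$ does not move the zeros of $Z_d$, so the normalization of $C$ can be postponed. We shall make $r$ close to a sequence $a$, and $r-\tilde r$ close to a small multiple of a sequence $b$. Then $Z_d$ is nearly proportional to
\[
\zeta_d(z)=\sum_{j\ge0}b(j)\,a(j)^{d-1}z^{-j}.
\]
Write $\hat a(z)=\sum_ja(j)z^{-j}$, and likewise for other sequences.

\begin{proposition}\label{pattern}
Let $\cI$ be a finite set of positive integers. There are finitely supported real sequences $a$ and $b$, with $a$ even, $b$ supported on $j\ge0$, $a(0)=b(0)=1$ and $\hat a>0$ on the unit circle, such that $\zeta_d$ has a zero in $|z|>1$ for $d\in\cI$ and no zero in $|z|\ge1$ for $d\notin\cI$.
\end{proposition}
\begin{proof}
First let $\cI=\{d_0\}$. Choose $s\in(0,1)$ with $s^{3(d_0-1)}>\frac12$, and put $\delta=(1-s)^2/2$. The symmetric Toeplitz matrix with first row $(1,s,s^3)$ is positive definite, since $s<1$ and its determinant is $(1-s^3)(1-s)(1+s-s^2)$. Its second-order autoregressive extension is summable and has a strictly positive spectral density. Truncating this extension far out gives a sequence $a$ with $a(1)=s$, $a(2)=s^3$ and $\hat a>0$. Set
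\[
b(0)=1,\qquad b(1)=-(\tfrac32+\delta)s^{1-d_0},\qquad b(2)=\tfrac12s^{3(1-d_0)},
\]
and $b(j)=0$ otherwise. With $\tau=s^{d-d_0}$ we have $0<\tau^3<2$ and
\[
\zeta_d(z)=1-(\tfrac32+\delta)\tau z^{-1}+\tfrac12\tau^3z^{-2},\qquad
\zeta_d(1)=\tfrac12(1-\tau)^2(2+\tau)-\delta\tau .
\]
The last coefficient of $\zeta_d$ lies in $(0,1)$, and $\zeta_d(-1)>0$. By the Schur--Cohn test, both zeros are in the open unit disc if $\zeta_d(1)>0$. If $\zeta_d(1)<0$, there is a real zero greater than $1$. For $d=d_0$ we get $\zeta_d(1)=-\delta$. For $d\ne d_0$ we have $|1-\tau|\ge1-s$, so $\zeta_d(1)>(1-s)^2-2\delta=0$.

For general $\cI$, take such pairs $(a_i,b_i)$, $i=0,\dots,|\cI|-1$, one for each element, all supported in $[-D,D]$. Put $M=2D+1$ and
\[
\hat a(z)=\prod_i\hat a_i(z^{M^i}),\qquad \hat b(z)=\prod_i\hat b_i(z^{M^i}),
\]
an empty product being $1$. An integer has at most one representation $j=\sum_ij_iM^i$ with $|j_i|\le D$. For such $j$ we have $a(j)=\prod_ia_i(j_i)$ and $b(j)=\prod_ib_i(j_i)$, and both sequences vanish elsewhere. Hence $\zeta_d(z)=\prod_i\zeta_{i,d}(z^{M^i})$, where $\zeta_{i,d}$ belongs to the $i$-th pair. The claim follows.
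\end{proof}

It remains to realize $a$ and $b$ by a system. For small $\varepsilon>0$, the trigonometric polynomial $\hat a-\varepsilon^2|\hat b|^2$ is positive. By the Fej\'er--Riesz theorem it equals $|\hat\ell|^2$, for a real sequence $\ell$ supported in a finite set of nonnegative integers that does not depend on $\varepsilon$. Take orthonormal $e_1,e_2\in L^2(0,1)$ and define
\[
\eta^0_\varepsilon(j+t)=\varepsilon\,b(j)e_1(t)+\ell(j-1)e_2(t),\qquad j\ge0,\quad 0\le t<1 .
\]
For this function the two integrals in \eqref{impulse} are exactly $a(j)$ and $\varepsilon^2b(j)$, the latter because $\ell(-1)=0$. In particular $\eta^0_\varepsilon$ has norm one, and its support is bounded uniformly in $\varepsilon$.

By completeness of the Laguerre functions, there is a function $\eta_\varepsilon$, equal to $e^{-2t}$ times a real polynomial, with $\|e^t(\eta_\varepsilon-\eta_\varepsilon^0)\|_{L^2(0,\infty)}\le\varepsilon^3$. A minimal realization $(A,B,C)$ of $\eta_\varepsilon$ is controllable and has $A$ Hurwitz. For any $f,g$,
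\[
\int_0^\infty|f(t+j)g(t)|\,dt\le e^{-j}\|e^tf\|_{L^2}\|e^tg\|_{L^2}.
\]
The sequences \eqref{impulse} of this system therefore satisfy
\begin{equation}\label{approx}
r=a+O(\varepsilon^3),\qquad r-\tilde r=\varepsilon^2b+O(\varepsilon^3)
\end{equation}
in the $\ell^1$ norm over $j\ge0$.

We treat the large degrees first. Since $\hat a>0$, we can fix $\vartheta$ with $\max_{j\ge1}|a(j)|<\vartheta<1$. For small $\varepsilon$, both $|r(j)|$ and $|\tilde r(j)|$ are at most $\vartheta\,\tilde r(0)$ for all $j\ge1$, and $r(0)>\tilde r(0)>0$. The mean value theorem and \eqref{approx} then give, simultaneously for all $d$,
\[
\frac{\sum_{j\ge1}|r(j)^d-\tilde r(j)^d|}{r(0)^d-\tilde r(0)^d}
\le\vartheta^{d-1}\,\frac{\sum_{j\ge1}|r(j)-\tilde r(j)|}{r(0)-\tilde r(0)}
\le\vartheta^{d-1}\sum_{j\ge0}|b(j)| .
\]
Choose $d_1$, larger than every element of $\cI$, such that the right side is less than $1$ for $d\ge d_1$. These degrees are stable, and $d_1$ does not depend on $\varepsilon$.

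For each of the finitely many $d<d_1$, the identity $r^d-\tilde r^d=(r-\tilde r)\sum_{i<d}r^i\tilde r^{d-1-i}$ and \eqref{approx} show that $Z_d/(d\varepsilon^2)\to\zeta_d$ uniformly on $|z|\ge1$ as $\varepsilon\to0$. If $d\notin\cI$, the limit is bounded away from zero there, so $d$ is stable for small $\varepsilon$. If $d\in\cI$, the zero in $|z|>1$ persists by Hurwitz's theorem. Together with Proposition~\ref{bounded} and Theorem~\ref{thmzeros}, this answers the second part of Problem~\ref{main} in the negative.

\begin{thm}\label{thmsets}
Let $T>0$ and let $\cI$ be any finite set of positive integers. There is a controllable system \eqref{system}, with $m=p=1$ and $A$ Hurwitz, whose uncontrolled stationary law $\gamma$ is a steady state at which the degrees in $\cI$ are unstable and all other degrees are stable.

If $\cI$ is nonempty and contains neither $1$ nor $2$, then every orbit is relatively compact, all Gaussian laws near $\gamma$ converge to $\gamma$ exponentially, and $\gamma$ is nevertheless unstable.
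\end{thm}

The instability in Theorem~\ref{thmsets} is created by the controller. With $u=0$, every initial law in $\cP_2$ would converge to $\gamma$, and the specification would be met in the limit at no cost.

\section{Examples}\label{examples}
The example of \cite{ACGP} is the stochastic oscillator
\[
A=\begin{pmatrix}0&1\\-1&-1\end{pmatrix},\qquad
B=\begin{pmatrix}0\\1\end{pmatrix},\qquad T=1,
\]
whose momentum has stationary variance $1/2$ and is to be given variance $\sigma^2$. In our normalization $C=(0\ \ 1/\sigma)$. This system does not satisfy detailed balance. From $W=(I-\Phi\Phi')/2$ and \eqref{FGH} we find, to three decimals,
\[
F=\begin{pmatrix}0.877&0.482\\0&0\end{pmatrix},\qquad
\cG(z)=\sigma^2\Big(\frac{1.200}{z}-\frac{1.460}{z-0.877}\Big).
\]
For $|z|=1$ and $0<c<1$ we have $\re\,(z-c)^{-1}\ge-(1+c)^{-1}$, so $\re\cG(z)<1.98\,\sigma^2$. Theorem~\ref{thmcircle} thus covers every cooling target $\sigma^2\le1/2$, including the value $1/16$ used in \cite{ACGP}. Repeated cooling brings the joint law of position and momentum exponentially fast to a unique Gaussian steady state, from any initial law of finite variance.

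For contrast, let $y$ be the position of a triple integrator, with $T=1$. The first column of $W$ is $(\frac1{20},\frac18,\frac16)'$, and
\[
F=\begin{pmatrix}0&0&0\\-5/2&-3/2&-1/4\\-10/3&-10/3&-2/3\end{pmatrix},\qquad
\spr F=\frac{13+\sqrt{145}}{12}\approx2.087 ,
\]
whatever the target variance. By Proposition~\ref{bounded}, a sufficiently spread Gaussian initial law leads to exponential growth of the state covariance, although the output has exactly the specified law at every inspection. By continuity of $F$ in the system matrices, the same happens for the stable system with transfer function $(s+\varepsilon)^{-3}$ when $\varepsilon>0$ is small.

\begin{thebibliography}{99}
\bibitem{AHMP} M. Agarwal, Z. Harchaoui, G. Mulcahy and S. Pal, Iterated Schr\"odinger bridge approximation to Wasserstein gradient flows, arXiv:2406.10823.

\bibitem{ACGP} D. Alpago, Y. Chen, T. Georgiou and M. Pavon, Optimal steering for non-Markovian Gaussian processes, arXiv:1903.00525.

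\bibitem{Ast} K. J. \AA str\"om, {\em Introduction to Stochastic Control Theory}, Academic Press, 1970.

\bibitem{AHS} K. J. \AA str\"om, P. Hagander and J. Sternby, Zeros of sampled systems, {\em Automatica} {\bf 20} (1984), 31--38.

\bibitem{CGP} Y. Chen, T. T. Georgiou and M. Pavon, Optimal steering of a linear stochastic system to a final probability distribution, Part I, {\em IEEE Trans. Automat. Control} {\bf 61} (2016), 1158--1169.

\bibitem{CP} S. Chewi and A.-A. Pooladian, An entropic generalization of Caffarelli's contraction theorem via covariance inequalities, arXiv:2203.04954.

\bibitem{CLP} G. Conforti, D. Lacker and S. Pal, Projected Langevin dynamics and a gradient flow for entropic optimal transport, arXiv:2309.08598.

\bibitem{Cor} Q. Cormier, On the stability of the invariant probability measures of McKean--Vlasov equations, arXiv:2201.11612.

\bibitem{Csi} I. Csisz\'ar, $I$-divergence geometry of probability distributions and minimization problems, {\em Ann. Probab.} {\bf 3} (1975), 146--158.

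\bibitem{CT} I. Csisz\'ar and G. Tusn\'ady, Information geometry and alternating minimization procedures, {\em Statist. Decisions}, Suppl. {\bf 1} (1984), 205--237.

\bibitem{DP} P. Dai Pra, A stochastic control approach to reciprocal diffusion processes, {\em Appl. Math. Optim.} {\bf 23} (1991), 313--329.

\bibitem{DNP} V. Divol, J. Niles-Weed and A.-A. Pooladian, Tight stability bounds for entropic Brenier maps, arXiv:2404.02855.

\bibitem{Fol} H. F\"ollmer, Random fields and diffusion processes, in {\em \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XV--XVII}, Lecture Notes in Math. {\bf 1362}, Springer, 1988.

\bibitem{Gre} E. Grenier, On the nonlinear instability of Euler and Prandtl equations, {\em Comm. Pure Appl. Math.} {\bf 53} (2000), 1067--1091.

\bibitem{IK} K. Ito and K. Kashima, Entropic model predictive optimal transport over dynamical systems, arXiv:2301.06492.

\bibitem{Jan} S. Janson, {\em Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

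\bibitem{Leo} C. L\'eonard, A survey of the Schr\"odinger problem and some of its connections with optimal transport, {\em Discrete Contin. Dyn. Syst.} {\bf 34} (2014), 1533--1574.

\bibitem{Nutz} M. Nutz, {\em Introduction to Entropic Optimal Transport}, lecture notes, Columbia University, 2022.

\bibitem{OT} K. Okamoto and P. Tsiotras, Stochastic model predictive control for constrained linear systems using optimal covariance steering, arXiv:1905.13296.

\bibitem{OV} F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, {\em J. Funct. Anal.} {\bf 173} (2000), 361--400.

\bibitem{Ran} A. Rantzer, On the Kalman--Yakubovich--Popov lemma, {\em Systems Control Lett.} {\bf 28} (1996), 7--10.

\bibitem{Vil} C. Villani, {\em Optimal Transport: Old and New}, Springer, 2009.

\bibitem{Zha} S.-Q. Zhang, A note on the instability of equilibria for distribution dependent SDEs, arXiv:2510.04169.
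\end{thebibliography}
\end{document}
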